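# A Short Convergence Proof for the Difference-of-Convex Algorithm with Subanalytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Le Thi, Huynh and Pham Dinh studied the Difference-of-Convex algorithm for a subanalytic objective that is continuous on its closed domain. They assumed that one of the two convex components is strongly convex and that, near each critical point, one of them has a Lipschitz gradient. We give a short proof that, under these assumptions, the primal and dual sequences converge to critical points as soon as the dual sequence has a bounded subsequence. This last condition is also necessary. It covers the original theorem except in one case, with bounded primal iterates and dual iterates tending to infinity, where the original statement is false. The proof compares function values along a single analytic curve. It uses neither the Łojasiewicz subgradient inequality nor nonconvex subdifferentials, and one recurrence serves whichever component is smooth. The known rates follow from that recurrence, in terms of the Łojasiewicz exponent of the objective, or of its negative when the smooth component is the first one.

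**Keywords** Difference-of-Convex programming · Difference-of-Convex algorithm · Subanalyticity · Curve selection · Convergence rate

**Mathematics Subject Classification** 90C26 · 90C30 · 32B20

## 1 Introduction

The Difference-of-Convex algorithm (DCA) minimizes a difference $f=g-h$ of convex functions by repeatedly replacing $h$ with an affine minorant. It produces a primal sequence $\{x^k\}$ and a dual sequence $\{y^k\}$. When both are bounded, the classical theory shows that their cluster points are critical [1]. Le Thi, Huynh and Pham Dinh [2, Theorem 3.4] addressed convergence of the whole sequences for subanalytic $f$, with one component strongly convex and one component smooth near each critical point. The purpose of this paper is to simplify the proof of their theorem.

The argument in [2] follows [3,4] and rests on the nonsmooth Łojasiewicz inequality of Bolte, Daniilidis and Lewis [5]. If $h$ is smooth, the step length bounds a subgradient of $f$ at the new iterate, which leads to a recurrence in two consecutive step lengths. If $g$ is smooth, it bounds a subgradient of $-f$ at the old iterate, which leads to a different recurrence. A finite covering of the cluster set makes the constants uniform. The frameworks of Attouch, Bolte and Svaiter [6], Niu [7], and Bento, Mordukhovich, Mota and Nesterov [8] organize such arguments, with the inequality as an input. The most economical complete treatment known to us is that of Lewis and Tian [9]. They prove a smooth inequality along a curve, extend it by stratification, and then use the two-step recurrence. Their slope condition corresponds to smooth $h$.

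We bypass the subgradient inequality by measuring how far $f$ can move from its current value against a quadratic penalty. This gap is a continuous function, and curve selection bounds it from below in a few lines, with no differentiation of $f$. The decrease achieved by a DCA step bounds it from above, *at the same iterate $x^k$ for both kinds of smoothness*. One telescoping inequality then finishes the proof. No stratification, relative error condition, two-step recurrence or covering is needed.

Several ingredients are borrowed. Following a curve of worst points through the level sets is the talweg idea of Kurdyka [10], also used in [9,11]. Lower bounds on proximal gaps serve as conditions for linear convergence in [12,13]. The descent estimate comes from [1], and the change of sign for smooth $g$ from [2]. Telescoping a concave power of the objective and trapping the iterates near a cluster point are standard [3,4,6]. Our contribution is the direct proof of the gap bound (Proposition 2.1) and its combination with the estimate (7).

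Two statements of [2] need a correction. Boundedness of $\{x^k\}$ alone does not give the convergence theorem, so we use the necessary and sufficient condition that $\{y^k\}$ have a bounded subsequence. Also, when only $g$ is smooth, the rate depends on the exponent of $-f$, which is the one used in the proof in [2].

Section 2 states the geometric facts that we quote and proves the gap bound. Section 3 proves convergence and the rates. Section 4 justifies the two corrections by examples.

## 2 Preliminaries

Let $X:=\mathbb R^n$ with the Euclidean norm, and let $\Gamma_0(X)$ be the set of proper, lower semicontinuous, convex functions on $X$. For $\varphi\in\Gamma_0(X)$, we write $\varphi^*$ for the conjugate and $\partial\varphi$ for the convex subdifferential. The graph of $\partial\varphi$ is closed, and $y\in\partial\varphi(x)$ iff $x\in\partial\varphi^*(y)$ [14].

The function $\varphi$ is *$\rho$-convex* if $\varphi-\frac\rho2\|\cdot\|^2$ is convex, and $\rho(\varphi)$ is the supremum of such $\rho\ge0$. For $\rho$-convex $\varphi$, $y\in\partial\varphi(x)$ and $y'\in\partial\varphi(x')$,

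$$
\varphi(x')-\varphi(x)-\langle y,x'-x\rangle\ge\frac\rho2\|x'-x\|^2,\qquad \rho\|x-x'\|\le\|y-y'\|. \tag{1}
$$

A set is *subanalytic* if it is locally the projection of a bounded semianalytic set [15]. A function with values in $\mathbb R\cup\{+\infty\}$ is subanalytic if its graph is. We need two classical facts; see [5, Sect. 2], [16], or [17, Theorem 2.1.4 and Lemma 2.2.3].

**Theorem 2.1**

(i) *A bounded set defined from bounded subanalytic sets and polynomial inequalities by finitely many Boolean operations and real quantifiers is subanalytic.*

(ii) (Curve selection) *If $A\subset\mathbb R^m$ is bounded and subanalytic and $p\in\operatorname{cl}A$, then there is an analytic map $\xi:\,]-1,1[\,\to\mathbb R^m$ with $\xi(0)=p$ and $\xi(]0,1[)\subset A$.*

The next proposition is the only place where subanalyticity is used.

**Proposition 2.1** *Let $K\subset X$ be nonempty and compact, and let $f:K\to\mathbb R$ be continuous and subanalytic. For $L>0$ and $\sigma\in\{-1,1\}$, put*

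$$
E(x):=\max_{z\in K}\big\{\sigma\,(f(x)-f(z))-L\|x-z\|^2\big\},\qquad x\in K.
$$

*Then there are $\theta\in[1/2,1[$ and $c,\eta>0$ such that*

$$
E(x)\ge c\,f(x)^{2\theta}\quad\text{for all }x\in K\text{ with }0\le f(x)\le\eta .
$$

*Proof* The function $E$ is continuous and nonnegative. We may therefore assume that $f$ takes arbitrarily small positive values, since otherwise any small $\eta$ works. Consider the minimizers of $E$ on the positive levels of $f$:

$$
A:=\{(x,f(x)):\ x\in K,\ f(x)>0,\ E(x)\le E(z)\text{ for all }z\in K\text{ with }f(z)=f(x)\}.
$$

This set is bounded, and it is subanalytic by Theorem 2.1(i). By compactness, it has a point on each positive level attained by $f$, and its closure contains a point with last coordinate $0$.

Curve selection at that point gives an analytic arc $(\gamma(s),\tau(s))$ that lies in $A$ for $s>0$, with $\tau(0)=0$. Thus $\tau(s)=s^Ne(s)$ with $e$ analytic and $e(0)>0$. Replacing $s$ by $s^2$, we may assume $N\ge2$. Taking $s\,e(s)^{1/N}$ as the new parameter, we may assume $\tau(s)=s^N$. As $\gamma$ is analytic at $0$, there are $\varepsilon\in\,]0,1]$ and $M\ge1$ such that

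$$
(\gamma(s),s^N)\in A,\qquad L\|\gamma(s)-\gamma(t)\|^2\le M(s-t)^2\qquad\text{for all }s,t\in\,]0,\varepsilon].
$$

Let $x\in K$ satisfy $f(x)=s^N$ with $0<s\le\varepsilon/2$, and put $t:=s-\sigma s^{N-1}/(2M)$. Then $|s-t|\le s/2$, so $t\in\,]0,\varepsilon]$. Moreover, $\sigma(s^N-t^N)=|s^N-t^N|\ge s^{N-1}|s-t|$. Taking $z=\gamma(t)$ in the definition of $E(\gamma(s))$ gives

$$
E(x)\ge E(\gamma(s))\ge s^{N-1}|s-t|-M(s-t)^2=\frac{s^{2N-2}}{4M}.
$$

The claim follows with $\theta=1-1/N$, $c=1/(4M)$ and $\eta=(\varepsilon/2)^N$. □

## 3 Convergence Analysis of DCA

### DC Programs and the DCA Scheme

Let $g,h\in\Gamma_0(X)$, with the convention $+\infty-(+\infty)=+\infty$. The primal and dual DC programs are

$$
\inf\{f(x):=g(x)-h(x):x\in X\}\quad(P_{dc}),\qquad\quad \inf\{h^*(y)-g^*(y):y\in X\}\quad(D_{dc}).
$$

A point $x$ is *critical* for $(P_{dc})$ if $\partial g(x)\cap\partial h(x)\ne\emptyset$. Critical points of $(D_{dc})$ are defined in the same way from $h^*$ and $g^*$.

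At iteration $k$, the DCA chooses $y^k\in\partial h(x^k)$ and then a minimizer $x^{k+1}$ of $g-\langle y^k,\cdot\rangle$. Equivalently,

$$
y^k\in\partial h(x^k)\cap\partial g(x^{k+1}),\qquad k=0,1,\dots \tag{2}
$$

If the algorithm is stopped because $x^{k+1}=x^k$, we repeat its last pair. The assumptions of [2] are as follows.

- **(A1)** The function $f:X\to\mathbb R\cup\{+\infty\}$ is subanalytic, $\operatorname{dom}f$ is closed, and $f|_{\operatorname{dom}f}$ is continuous.
- **(A2)** $\rho(g)+\rho(h)>0$.
- **(A3)** Each critical point of $(P_{dc})$ has a neighborhood on which $g$ or $h$ is differentiable with Lipschitz gradient.

Since $f$ never equals $-\infty$, we have $\operatorname{dom}f=\operatorname{dom}g\subset\operatorname{dom}h$. This set contains $x^k$ for all $k\ge1$, and we consider only such $k$ below.

### Convergence of the Whole Sequences

**Theorem 3.1** *Let $\{x^k\}$ and $\{y^k\}$ satisfy (2).*

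(i) *Assume (A1)–(A3). If $\{y^k\}$ has a bounded subsequence, then $\{x^k\}$ and $\{y^k\}$ have finite length and converge to critical points of $(P_{dc})$ and $(D_{dc})$, respectively.*

(ii) *The same conclusion holds if (A1)–(A3) hold for $(h^*,g^*)$ in place of $(g,h)$ and $\{x^k\}$ has a bounded subsequence.*

*Proof* By (2), $x^{k+1}\in\partial g^*(y^k)\cap\partial h^*(y^{k+1})$. Hence (ii) is (i) applied to $h^*-g^*$ and the sequences $\{y^k\}$, $\{x^{k+1}\}$. To prove (i), fix $\rho>0$ such that $g$ or $h$ is $\rho$-convex, and put

$$
d_k:=\|x^{k+1}-x^k\|,\qquad \Delta_k:=f(x^k)-f(x^{k+1}).
$$

*Step 1: Descent.* By (2), the functions

$$
G_k(z):=g(z)-g(x^{k+1})-\langle y^k,z-x^{k+1}\rangle,\qquad H_k(z):=h(z)-h(x^k)-\langle y^k,z-x^k\rangle
$$

are nonnegative. On $\operatorname{dom}f$ we have $f=c_k+G_k-H_k$ for a constant $c_k$. In particular, $f(x^k)=c_k+G_k(x^k)$ and $f(x^{k+1})=c_k-H_k(x^{k+1})$. Using (1), we obtain

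$$
\Delta_k=G_k(x^k)+H_k(x^{k+1})\ge\frac\rho2d_k^2. \tag{3}
$$

Since $f(x^{k+1})\le c_k\le f(x^k)$, we also have

$$
f(x^{k+1})-H_k(z)\le f(z)\le f(x^k)+G_k(z)\qquad\text{for all }z\in\operatorname{dom}f. \tag{4}
$$

*Step 2: A critical cluster point.* Choose a convergent subsequence $y^{k_j}\to\bar y$. By (1) and (2), either $\{x^{k_j}\}$ or $\{x^{k_j+1}\}$ is a Cauchy sequence. Its limit $\bar x$ lies in $\operatorname{dom}f$, and (A1) and (3) give

$$
r_k:=f(x^k)-f(\bar x)\downarrow0,\qquad d_k\to0.
$$

So both subsequences tend to $\bar x$, and passing to the limit in (2) yields

$$
\bar y\in\partial g(\bar x)\cap\partial h(\bar x). \tag{5}
$$

*Step 3: The decrease controls the gap.* By (5) and (A3), there is a closed ball $B$ with center $\bar x$ and radius $2\delta>0$ on which $h$ or $g$ has an $L$-Lipschitz gradient, with $L>0$. Put $\sigma=1$ in the first case and $\sigma=-1$ in the second; if both occur, choose either. Apply Proposition 2.1 to $f-f(\bar x)$ on $K:=B\cap\operatorname{dom}f$. Consider any $k$ such that

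$$
\|x^k-\bar x\|\le\delta,\qquad d_k\le\delta,\qquad r_k\le\eta. \tag{6}
$$

Then $x^k,x^{k+1}\in K$. Let $z\in K$. If $\sigma=1$, then $y^k=\nabla h(x^k)$, and (4) gives

$$
f(x^k)-f(z)\le\Delta_k+H_k(z)\le\Delta_k+L\|z-x^k\|^2.
$$

If $\sigma=-1$, then $y^k=\nabla g(x^{k+1})$, and (4) gives

$$
f(z)-f(x^k)\le G_k(z)\le\frac L2\|z-x^{k+1}\|^2\le Ld_k^2+L\|z-x^k\|^2.
$$

In both cases, (3) implies

$$
E(x^k)\le(1+2L/\rho)\,\Delta_k. \tag{7}
$$

Proposition 2.1 now gives, with $C:=(1+2L/\rho)/c$,

$$
r_k^{2\theta}\le C\Delta_k. \tag{8}
$$

*Step 4: Telescoping.* If $\Delta_k>0$, the concavity of $t\mapsto t^{1-\theta}$, together with (8) and (3), shows that

$$
r_k^{1-\theta}-r_{k+1}^{1-\theta}\ge(1-\theta)\frac{\Delta_k}{r_k^\theta}\ge(1-\theta)\sqrt{\frac{\Delta_k}{C}}\ge\frac{d_k}{a},\qquad a:=\frac{\sqrt{2C/\rho}}{1-\theta}.
$$

If $\Delta_k=0$, then $d_k=0$. So, whenever (6) holds,

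$$
d_k\le a\,\big(r_k^{1-\theta}-r_{k+1}^{1-\theta}\big). \tag{9}
$$

Put $V_k:=\|x^k-\bar x\|+a\,r_k^{1-\theta}$. For large $k$, the inequality $V_k\le\delta$ implies (6), and then $V_{k+1}\le V_k$ by (9). Since $V_{k_j}\to0$, it follows that $V_k\to0$. Thus $x^k\to\bar x$, and (9) holds for all large $k$. Summing it gives

$$
\sum_{j\ge k}d_j\le a\,r_k^{1-\theta}\qquad\text{for all large }k. \tag{10}
$$

Finally, $y^k=\nabla h(x^k)$ for all large $k$, or $y^k=\nabla g(x^{k+1})$ for all large $k$. Hence $\{y^k\}$ also has finite length and converges to $\bar y$. By (5), both $\bar x$ and $\bar y$ are critical. □

*Remark 3.1* Theorem 3.4(i) of [2] assumes that $\{x^k\}$ or $\{y^k\}$ is bounded. Theorem 3.1(i) gives its conclusion in every such case except when $\|y^k\|\to\infty$. In that case the conclusion is false, and Sect. 4.1 shows that the case occurs.

A bounded $\{x^k\}$ does suffice if it has a cluster point in $\operatorname{int}(\operatorname{dom}h)$, because $\partial h$ is locally bounded there [14, Theorem 24.7]. In particular, it suffices whenever $g$ or $h$ is finite on $X$. The dual statements apply to part (ii).

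### Convergence Rate

The rate in [2] is expressed through a Łojasiewicz exponent. Let $\partial^F$ denote the Fréchet subdifferential: $v\in\partial^F\varphi(x)$ means that $\varphi(z)\ge\varphi(x)+\langle v,z-x\rangle+o(\|z-x\|)$ as $z\to x$. We call $\theta\in[0,1[$ a *Łojasiewicz exponent* of $\varphi$ at $\bar x$ if, for some $\kappa>0$,

$$
|\varphi(x)-\varphi(\bar x)|^\theta\le\kappa\|v\|
$$

for all $x$ near $\bar x$ with $\varphi(x)\ne\varphi(\bar x)$ and all $v\in\partial^F\varphi(x)$.

**Theorem 3.2** *Under the assumptions of Theorem 3.1(i), let $\bar x=\lim x^k$ and let $\sigma$ be as in Step 3. Let $\theta$ be any Łojasiewicz exponent of $\sigma f$ at $\bar x$, and put $\beta:=\max\{\theta,1/2\}$. Then there is $\tau>0$ such that, for all large $k$,*

$$
\|x^k-\bar x\|\le\sum_{j\ge k}\|x^{j+1}-x^j\|\le\tau\|x^k-x^{k-1}\|^{\frac{1-\beta}{\beta}}. \tag{11}
$$

*Moreover:*

- *If $\theta\in\,]1/2,1[$, then $\|x^k-\bar x\|=O\big(k^{\frac{1-\theta}{1-2\theta}}\big)$.*
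- *If $\theta\in\,]0,1/2]$, then $\|x^k-\bar x\|=O(q^k)$ for some $q\in\,]0,1[$.*
- *If $\theta=0$, then $\{x^k\}$ is eventually constant.*

*Proof* If some $r_k$ vanishes, then $\{x^k\}$ is eventually constant by (3). So assume that all $r_k$ are positive, and let $k$ be large. By (2),

$$
\nabla h(x^k)-\nabla h(x^{k+1})\in\partial^Ff(x^{k+1})\quad(\sigma=1),\qquad \nabla g(x^{k+1})-\nabla g(x^k)\in\partial^F(-f)(x^k)\quad(\sigma=-1).
$$

Since $r_{k+1}\le r_k$, both cases give $r_{k+1}^\theta\le\kappa Ld_k$. As $d_k\to0$, this excludes $\theta=0$. Using $r_k\le1$, the subadditivity of $t\mapsto t^\beta$, and (3), we get

$$
r_{k+1}^\beta\le\kappa Ld_k,\qquad r_k^\beta\le r_{k+1}^\beta+\Delta_k^\beta\le\big(\kappa L\sqrt{2/\rho}+1\big)\sqrt{\Delta_k}. \tag{12}
$$

Thus (8) holds with exponent $\beta$ and a new constant $C>1$, and Step 4 gives (10) with exponent $\beta$. Combining this with the first inequality of (12), at index $k-1$, proves (11).

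If $\beta=1/2$, then (8) reads $r_{k+1}\le(1-1/C)r_k$. If $\beta>1/2$, the convexity of $t\mapsto t^{1-2\beta}$ gives

$$
r_{k+1}^{1-2\beta}-r_k^{1-2\beta}\ge(2\beta-1)\,r_k^{-2\beta}\Delta_k\ge\frac{2\beta-1}{C},
$$

so $r_k=O(k^{1/(1-2\beta)})$. The stated rates now follow from (10). □

*Remark 3.2* The second inequality of (12) needs only that $x^k$ and $x^{k+1}$ be near $\bar x$ and that $0\le r_{k+1}\le r_k\le1$. A reader who prefers to quote the inequality of [5] can therefore use (12) in place of Proposition 2.1 and (7). On that route too, no covering or two-step recurrence is needed.

## 4 Examples on the Hypotheses

### 4.1 Bounded Primal Iterates Are Not Enough

The following decomposition is due to Niu [7, Remark 1], who observed that its dual iterates are unbounded. Let

$$
g(x)=\tfrac12x^2-\sqrt x,\qquad h(x)=-2\sqrt x\qquad(x\ge0),
$$

with both functions equal to $+\infty$ for $x<0$. Then $f(x)=\frac12x^2+\sqrt x$ on $[0,+\infty[$, so (A1) and (A2) hold. There is no critical point, because $\partial h(0)=\emptyset$ and $h'<g'$ on $]0,+\infty[$. Hence (A3) holds trivially.

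The derivative $g'$ is an increasing bijection from $]0,+\infty[$ onto $\mathbb R$. From any $x^0>0$, the equation $g'(x^{k+1})=h'(x^k)$ therefore defines a positive decreasing DCA sequence. This sequence is bounded, but it cannot converge to a critical point.

### 4.2 The Sign in the Rate Theorem

For $x=(u,v)\in\mathbb R^2$, let

$$
g(x)=u^4+v^4+\tfrac12\|x\|^2,\qquad h(x)=\tfrac12(|u|+|v|)^2,\qquad f(x)=u^4+v^4-|uv|.
$$

Assumptions (A1)–(A3) hold with $g$ smooth, and $0\in\partial^Ff(0)$. Near the origin, $|f(x)|\le\|x\|^2$. Off the axes, $\|\nabla f(x)\|\ge\|x\|-4\|x\|^3$. At nonzero points of the axes, $f$ has a concave kink, so $\partial^Ff$ is empty there. Thus $1/2$ is a Łojasiewicz exponent of $f$ at $0$.

However, $x^k=y^k=(u_k,0)$, with $u_0>0$ and $u_{k+1}+4u_{k+1}^3=u_k$, satisfies (2). Here $u_k\to0$ and $u_{k+1}/u_k\to1$, so the convergence is not linear. For smooth $g$, the exponent in [2, Theorem 3.5] must therefore be read as that of $-f$.

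## 5 Conclusions

Under (A1)–(A3), the primal and dual DCA sequences converge to critical points exactly when the dual sequence has a bounded subsequence. The proof rests on two estimates of one penalized gap: curve selection bounds it from below by a power of the objective, and the decrease in a DCA step bounds it from above. The resulting inequality (8) gives finite length whichever component is smooth. With a given Łojasiewicz exponent of $\sigma f$, the same inequality gives the rates.
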